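# From Solvable to Universal: Continual Learning Beyond λ-Balance in Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The representations of a neural network depend on its initialization and on the tasks it has seen. For two-layer linear networks, Dominé et al. (2025) solved this dependence exactly when the imbalance between the layers is a multiple of the identity, a condition called *λ-balance*. The converged representation is then determined by λ and the last task. Here we show that, in the same architectures with at least three hidden units, every other imbalance supports arbitrary dynamics. The representations that solve a task at a given imbalance form a compact manifold. Schedules of six fixed tasks, all arbitrarily close to that task, approximate every diffeomorphism of this manifold that is isotopic to the identity. As a consequence, a trained network can be made chaotic by a periodic curriculum if and only if it is not λ-balanced. The results hold for exact gradient flow on whitened inputs, and for arbitrarily small departures from λ-balance.

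## 1 Introduction

Animals and machines learn tasks in sequence, and a theory of learning should say what trace this history leaves in their internal representations. Linear networks are one of the few models in which the question can be answered exactly. For a network $W_2W_1$, the answer depends on the conserved *imbalance*
$$D=W_2^TW_2-W_1W_1^T .$$

**Solvable regime.** When $D=\lambda I$, Dominé et al. (2025) give closed forms for the network function, the representational similarity matrices (RSMs) and the neural tangent kernel (NTK), across the range from *rich* to *lazy* learning. They show that the converged representation depends only on the task and on $\lambda$ (their Theorem C.3), and they chain their solutions to describe continual learning (their Appendix D.1). They name the relaxation of λ-balance as a next step. It matters because a Gaussian initialization of finite size, with more than one hidden unit, is almost surely not λ-balanced.

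**Universal regime.** When $D$ is not scalar, a task has many solutions with imbalance $D$. One might still hope that a sequence of tasks moves these solutions in a simple way, for example by a rotation or a fractional linear map. We show that their motion has no such structure. A curriculum can impose any smooth deformation on them, to any accuracy.

**Our contributions.**

- We prove that six fixed tasks suffice to approximate every isospectral deformation of the set of solutions, in every dimension $N_h\ge3$ (Section 4).
- We prove a dichotomy. No periodic curriculum is chaotic at a λ-balanced state, and some periodic curriculum is chaotic at each other solution (Section 5).
- We draw consequences for continual learning, random initialization and fine-tuning (Section 6).

## 2 Related Work

**Linear networks.** Exact solutions go back to Fukumizu (1998) and Saxe et al. (2014). They were extended by Tarmoun et al. (2021), Braun et al. (2022), Kunin et al. (2024) and Dominé et al. (2025). For non-scalar imbalance and a single task, convergence guarantees are given by Min et al. (2021) and Zhang & Peyré (2026).

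The closest results concern whether the dynamics close on the network function. Marcotte et al. (2023) computed the Lie algebra of the gradient directions, which describes where a single network can be moved. Marcotte et al. (2026) showed, for full-rank factors of width at most $\max(N_i,N_o)$, that the NTK is a function of the network function and the conserved quantities only under λ-balance. Tao (2026) gave the classification for wider networks. These works show that a hidden variable exists outside λ-balance. We determine which maps of that variable training can approximate, acting on all networks at once with one curriculum.

**Task order and chaos.** Sweeney (2026) predicts order effects from Lie brackets of gradients. Ger & Barak (2026) study history dependence in low-rank recurrent networks, and Kerr Winter & Janssen (2026) write memories into trained networks by cyclic perturbations. Chaotic training is known to arise from large step sizes (Kong & Tao, 2020). The chaos found here needs no discretization.

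**Control of diffeomorphisms.** The passage from a large Lie algebra to control of diffeomorphisms is due to Agrachev & Caponigro (2009) and Agrachev & Sarychev (2020). In its applications to deep learning, the weights are the controls and the data are moved. Here the tasks are the controls, the networks are moved, and the work lies in computing the Lie algebra.

We also borrow three classical ideas. The holonomy of an analytic connection is determined at one point (Kobayashi & Nomizu, 1963, Ch. II). Brackets can be used to multiply the coefficients of vector fields (Kaliman & Kutzschebauch, 2008). Riccati equations are linear flows on a Grassmannian (Shayman, 1986).

## 3 Preliminaries

Consider the network $\hat y=W_2W_1x$, with $W_1\in\mathbb R^{N_h\times N_i}$ and $W_2\in\mathbb R^{N_o\times N_h}$, trained on the mean squared error. With whitened inputs, a *task* is specified by its input-output correlation matrix $\Sigma'$. Gradient flow with unit time constant is
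$$\dot W_1=W_2^TE,\qquad \dot W_2=EW_1^T,\qquad E=\Sigma'-W_2W_1. \tag{1}$$
The first two equations conserve $D$ for any choice of $E(t)$.

Like Dominé et al., we track the *state*
$$G=QQ^T=\begin{pmatrix}A&W^T\\ W&C\end{pmatrix},\qquad Q=\begin{pmatrix}W_1^T\\ W_2\end{pmatrix},$$
where $W=W_2W_1$, $A=W_1^TW_1$ and $C=W_2W_2^T$. The state obeys a closed equation and determines the RSMs and the NTK. It also determines the weights up to an orthogonal transformation of the hidden layer, and hence the spectrum of $D$.

A *curriculum* is a finite list of tasks, each with a finite training time. Its *cycle map* $\Psi$ sends the state before the curriculum to the state after it.

We fix a reference task $\Sigma$. Let $\mathcal R$ be the set of its *solutions*, the states with $W=\Sigma$. Let $\mathcal R_D\subset\mathcal R$ consist of the solutions whose imbalance has the same spectrum as $D$.

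We write $\mathrm{Sym}$, $\mathrm{Pos}$ and $\mathfrak{so}(n)$ for the symmetric, positive definite and antisymmetric $n\times n$ matrices. For matrices, $[a,b]=ab-ba$ and $\{a,b\}=ab+ba$. Norms are Frobenius norms unless stated otherwise.

## 4 Universal Learning Dynamics

**Assumptions.** We keep the setting of Dominé et al. and remove λ-balance.

- **A1** (*Whitened input*). Every task has identity input covariance.
- **A2** (*Dimensions*). The hidden width is $N_h=\min(N_i,N_o)=n$, with $n\geq3$.
- **A3** (*Full rank*). The reference task $\Sigma$ has rank $n$.

**Lemmas and definitions.** All the tasks we construct share the row and column spaces of $\Sigma$. We may therefore take $N_i=N_o=n$, with $\Sigma$ diagonal and positive (Appendix A.1). A state with invertible $W$ is then a pair $(W,C)\in\mathrm{GL}_n\times\mathrm{Pos}$, and $\mathcal R$ is a copy of $\mathrm{Pos}$.

The representation of a λ-balanced network is
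$$C_\lambda(W)=\tfrac\lambda2I+\big(WW^T+\tfrac{\lambda^2}4I\big)^{1/2}.$$
The first lemma confines any network between two such representations. Related estimates appear in Min et al. (2021) and Tu et al. (2024).

**Lemma 4.1.** *If $W$ is invertible and $\lambda_-I\preceq D\preceq\lambda_+I$, then $0\prec C_{\lambda_-}(W)\preceq C\preceq C_{\lambda_+}(W)$.*

**Lemma 4.2.** *There is an analytic diffeomorphism $h:\mathcal R\to\mathrm{Sym}$ such that $h(G)$ has the same spectrum as the imbalance of $G$.*

We fix the map $h$ constructed in Appendix A.3. It identifies $\mathcal R_D$ with the flag manifold $\{RDR^T:R\in SO(n)\}$. This is a point when $D$ is scalar. Otherwise it is a compact connected manifold of dimension at least $n-1$.

A *Lax field* on $\mathrm{Sym}$ is a vector field $\Delta\mapsto[\omega(\Delta),\Delta]$, with $\omega:\mathrm{Sym}\to\mathfrak{so}(n)$ smooth. An *isospectral map* is the time-one map of
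$$\dot\Delta=[\omega(t,\Delta),\Delta],$$
where $\omega:[0,1]\times\mathrm{Sym}\to\mathfrak{so}(n)$ is any smooth function.

**Main theorem.** Every isospectral map can be programmed by a curriculum.

**Theorem 4.3.** *Assume A1–A3 and let $\rho>0$. There are six tasks $\Sigma_1,\dots,\Sigma_6$, each within distance $\rho$ of $\Sigma$, with the following property. Let $\varphi$ be an isospectral map, $\mathcal K\subset\mathcal R$ a compact set, $r\in\mathbb N$ and $\varepsilon>0$.*

*(a) There is a finite sequence of tasks in the convex hull of the $\Sigma_i$, ending with $\Sigma$, such that training to convergence on each in turn gives a map within $\varepsilon$ of $h^{-1}\varphi h$ in $C^r(\mathcal K)$.*

*(b) There is a curriculum using only $\Sigma_1,\dots,\Sigma_6$ whose cycle map is within $\varepsilon$ of $h^{-1}\varphi h$ in $C^r(\mathcal K)$.*

**Corollary 4.4.** *For every $D$, every diffeomorphism of $\mathcal R_D$ that is isotopic to the identity can be approximated in every $C^r$ norm, in both of these ways.*

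The proofs are in Appendix B. Moving the task slowly around a loop restores the network function but displaces the representation, and small loops are described by Lie brackets. We compute one bracket to second order at the task $I$. A scaling symmetry separates its linear and quadratic parts, and these generate all polynomial Lax fields. Analyticity carries the conclusion from $I$ to an arbitrarily small neighborhood of $\Sigma$.

## 5 Regular and Chaotic Learning

We now repeat one curriculum forever. Sensitivity at a single initial state can be caused by a saddle point, so we ask for sensitivity along a whole arc.

**Definition 5.1.** A curriculum is *chaotic at $G$* if $G$ lies on a smooth arc of states $G(\theta)$, all with the same imbalance spectrum and with bounded orbits, such that
$$\|\partial_\theta\Psi^k(G(\theta))\|\ge c\,\gamma^k\qquad\text{for all }\theta\text{ and all }k\ge0,$$
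for some constants $c>0$ and $\gamma>1$.

**Theorem 5.2.** *Assume A1–A3.*

*(a) No curriculum is chaotic at any λ-balanced state.*

*(b) Let $\mu$ be a Borel probability measure on $\mathcal R$ that gives no mass to the λ-balanced solutions, and let $\delta>0$. Some curriculum of the six tasks in Theorem 4.3 is chaotic at every state in a set of $\mu$-measure at least $1-\delta$.*

*In particular, a solution admits a chaotic curriculum if and only if it is not λ-balanced.*

The proof is in Appendix C. The last statement follows by taking $\mu$ to be a point mass. Part (b) concerns the actual training dynamics for all time. The error in Theorem 4.3 does not spoil it, because the mechanism that produces the growth is stable under perturbation.

## 6 Applications

**Continual learning.** Under λ-balance, retraining to the global minimum of $\Sigma$ erases all history from the RSMs. For any other $D$, take any number of distinct solutions in $\mathcal R_D$, and the same number of distinct targets in $\mathcal R_D$. On a connected manifold of dimension at least two, an isotopy carries the first list to the second. By Corollary 4.4, one shared curriculum brings each network arbitrarily close to its own target.

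**Random initialization.** Under LeCun initialization, or any initialization with a density, $D$ is almost surely not scalar. Let $\mu$ be the law of the state after pre-training on $\Sigma$, conditioned on reaching a global minimum. Theorem 5.2 gives one curriculum, chosen before the weights are drawn, that is chaotic with probability at least $1-\delta$.

**Nearly balanced networks.** By Lemma 4.1, the matrices $C$ in $\mathcal R_D$ differ by at most $\lambda_+-\lambda_-$ in operator norm. The λ-balanced formula for $C$ therefore remains accurate when this spread is small. The weights can still move a long way. For $\Sigma=I$ we have $W_2=C^{1/2}R$ with $R$ orthogonal, and $h(G)=RDR^T$. The programmed motion acts on $R$, modulo the symmetries of $D$, and its size does not shrink with the spread.

**Fine-tuning.** The programmed variable is visible in learning curves. On a new task $\Sigma+U$, the loss initially falls at rate $\langle U,UA+CU\rangle$. These rates determine $(A,C)$ up to a shift $(A+cI,C-cI)$, and the identity $\operatorname{tr}C-\operatorname{tr}A=\operatorname{tr}D$ fixes $c$. Any two points of $\mathcal R_D$ thus learn some new task at different speeds.

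## 7 Discussion

In the architectures of Dominé et al. with $N_h\ge3$, λ-balance is exactly the condition under which continual learning is regular for every curriculum. An extension of their solution to any other imbalance would have to describe approximations of arbitrary flows on a flag manifold, including chaotic ones.

Our curricula are designed, and we do not claim that typical curricula are chaotic. We also give no bound on their length, so the growth rate in Theorem 5.2 is per cycle and may be small per unit of training time. The case $N_h=2$, other hidden widths, and the least number of tasks needed remain open.

## References

- Agrachev, A., Caponigro, M. (2009). Controllability on the group of diffeomorphisms. *Ann. Inst. H. Poincaré C* 26.
- Agrachev, A., Sarychev, A. (2020). Control on the manifolds of mappings with a view to the deep learning. arXiv:2008.12702.
- Braun, L., Dominé, C., Fitzgerald, J., Saxe, A. (2022). Exact learning dynamics of deep linear networks with prior knowledge. *NeurIPS*.
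- Dominé, C., Anguita, N., Proca, A., Braun, L., Kunin, D., Mediano, P., Saxe, A. (2025). From lazy to rich: exact learning dynamics in deep linear networks. *ICLR*. arXiv:2409.14623.
- Fukumizu, K. (1998). Effect of batch learning in multilayer neural networks. *ICONIP*.
- Ger, Y., Barak, O. (2026). Learning reveals invisible structure in low-rank RNNs. arXiv:2605.04115.
- Hairer, E., Nørsett, S., Wanner, G. (1993). *Solving Ordinary Differential Equations I*. Springer.
- Hirsch, M. (1976). *Differential Topology*. Springer.
- Kaliman, S., Kutzschebauch, F. (2008). Criteria for the density property of complex manifolds. *Invent. Math.* 172.
- Katok, A., Hasselblatt, B. (1995). *Introduction to the Modern Theory of Dynamical Systems*. Cambridge.
- Kerr Winter, M., Janssen, L. (2026). Cyclic perturbations encode memories in trained neural networks without loss of performance. arXiv:2611.27647.
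- Kobayashi, S., Nomizu, K. (1963). *Foundations of Differential Geometry I*. Interscience.
- Kong, L., Tao, M. (2020). Stochasticity of deterministic gradient descent: large learning rate for multiscale objective function. *NeurIPS*.
- Kunin, D., et al. (2024). Get rich quick: exact solutions reveal how unbalanced initializations promote rapid feature learning. arXiv:2406.06158.
- Kuranishi, M. (1951). On everywhere dense imbedding of free groups in Lie groups. *Nagoya Math. J.* 2.
- Marcotte, S., Gribonval, R., Peyré, G. (2023). Abide by the law and follow the flow: conservation laws for gradient flows. *NeurIPS*.
- Marcotte, S., Peyré, G., Gribonval, R. (2026). Intrinsic training dynamics of deep neural networks. *ICLR*. arXiv:2508.07370.
- Mauhart, M., Michor, P. (1992). Commutators of flows and fields. *Arch. Math. (Brno)* 28.
- Min, H., Tarmoun, S., Vidal, R., Mallada, E. (2021). Convergence and implicit bias of gradient flow on overparametrized linear networks. arXiv:2105.06351.
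- Plykin, R. (1974). Sources and sinks of A-diffeomorphisms of surfaces. *Mat. Sbornik* 94.
- Saxe, A., McClelland, J., Ganguli, S. (2014). Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*.
- Shayman, M. (1986). Phase portrait of the matrix Riccati equation. *SIAM J. Control Optim.* 24.
- Sweeney, J. (2026). The geometry of sequential learning: Lie-bracket prediction of transfer order. arXiv:2606.24993.
- Tao, S. (2026). When parameter gradient flows close in representation space. arXiv:2610.27474.
- Tarmoun, S., França, G., Haeffele, B., Vidal, R. (2021). Understanding the dynamics of gradient flow in overparameterized linear models. *ICML*.
- Tu, Z., Aranguri, S., Jacot, A. (2024). Mixed dynamics in linear networks: unifying the lazy and active regimes. arXiv:2405.17580.
- Zhang, S., Peyré, G. (2026). Global exponential convergence of two-layer linear network training. arXiv:2610.09356.

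## Appendix A: Preliminaries

Limits and closures of maps and vector fields refer to uniform convergence of all derivatives on compact sets. The bracket of vector fields is $[\![X,Y]\!]=dY\cdot X-dX\cdot Y$. We use two standard facts.

**(F1) Product formula.** Suppose that $\Gamma_\epsilon=\mathrm{id}+\epsilon v+o(\epsilon)$ in every $C^r$ norm on compact sets. Then $(\Gamma_{t/m})^m\to\exp(tv)$ in every $C^r$ norm, on any compact set from which the flow of $v$ exists up to time $t$. This is the convergence of consistent one-step methods (Hairer et al., 1993, §II.3), applied to $v$ together with its variational equations.

**(F2) Commutator formula.** Let $V$ be an iterated bracket of $k$ vector fields. The corresponding iterated group commutator of their time-$t$ flows is $\mathrm{id}+t^kV+O(t^{k+1})$, in every $C^r$ norm on compact sets (Mauhart & Michor, 1992).

### A.1 Reduction to square networks

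Let $\Sigma=\tilde U\tilde S\tilde V^T$ be the compact singular value decomposition. Since $\operatorname{rank}\Sigma=N_h$, every solution has $W_2=\tilde UW_2'$ and $W_1=W_1'\tilde V^T$, with invertible $n\times n$ matrices $W_1',W_2'$.

On a task $\tilde U\Sigma'\tilde V^T$, equation (1) preserves this form, and the primed weights obey (1) with task $\Sigma'$. The imbalance is unchanged. From now on, $N_i=N_o=n$ and $\Sigma=\tilde S$.

Every pair $(W,C)\in\mathrm{GL}_n\times\mathrm{Pos}$ is a state, realized by $W_2=C^{1/2}$ and $W_1=C^{-1/2}W$. For these weights,
$$A=W^TC^{-1}W,\qquad D=C-C^{-1/2}WW^TC^{-1/2}. \tag{2}$$

### A.2 Proof of Lemma 4.1

Since $W_2DW_2^T=C^2-WW^T$, we have $\lambda_-C\preceq C^2-WW^T\preceq\lambda_+C$. Completing the squares gives
$$\big(C-\tfrac{\lambda_+}2I\big)^2\preceq WW^T+\tfrac{\lambda_+^2}4I,\qquad \big(C-\tfrac{\lambda_-}2I\big)^2\succeq WW^T+\tfrac{\lambda_-^2}4I .$$
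Also $C^2-\lambda_-C\succ0$, so every eigenvalue of $C$ exceeds $\max(0,\lambda_-)$. Hence $C-\frac{\lambda_-}2I\succ0$. Both bounds now follow from the operator monotonicity of the square root. Finally, $C_{\lambda_-}(W)\succ0$ because $WW^T\succ0$. ∎

### A.3 Transport and proof of Lemma 4.2

At each state, the operator $K(E)=EA+CE$ is symmetric and positive definite. For matrices $E$ and $U$, define vector fields in the coordinates $(W,C)$ by
$$Y_E=\big(K(E),\;EW^T+WE^T\big),\qquad X_U=Y_{K^{-1}(U)} .$$
Gradient flow on the task $\Sigma'$ is the field $Y_{\Sigma'-W}$.

The field $X_U$ is analytic and has constant $W$-component $U$. It is induced by the first two equations of (1), with $E=K^{-1}(U)$, so it conserves the imbalance spectrum. By Lemma 4.1, its flow exists for as long as $W+tU$ stays invertible.

If the segment from $W$ to $W'$ lies in $\mathrm{GL}_n$, the time-one flow of $X_{W'-W}$ therefore gives an analytic diffeomorphism
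$$T_{W\to W'}:\mathrm{Pos}\to\mathrm{Pos},$$
which we call *transport*.

On the fiber $W=I$ we use the coordinate $\Delta=C-C^{-1}$. This is an analytic diffeomorphism $\mathrm{Pos}\to\mathrm{Sym}$, with inverse $C=\Delta/2+(I+\Delta^2/4)^{1/2}$. By (2), $\Delta$ has the spectrum of the imbalance.

The segment from $\Sigma$ to $I$ consists of positive diagonal matrices. The map $h=\Delta\circ T_{\Sigma\to I}$ is therefore defined and has the required properties. ∎

## Appendix B: Universal Learning Dynamics

Let $\mathfrak p_k$ be the space of Lax fields $[\omega(\Delta),\Delta]$ with $\omega$ a homogeneous polynomial of degree $k$. The space $\mathfrak p_0$ is a Lie algebra isomorphic to $\mathfrak{so}(n)$, which is semisimple because $n\ge3$. Its bracket action on $\mathfrak p_k$ is the derivative of the action of $SO(n)$ by conjugation.

### B.1 The first bracket

The bracket $[\![X_U,X_V]\!]$ has zero $W$-component, because $X_U$ and $X_V$ have constant $W$-components. Let $R_{U,V}$ be its restriction to the fiber $W=I$, written in the coordinate $\Delta$.

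**Lemma B.1.** *We have $R_{U,V}=[\omega_{U,V}(\Delta),\Delta]$, where $\omega_{U,V}$ is analytic, takes values in $\mathfrak{so}(n)$ and is bilinear in $(U,V)$. For $S,S'\in\mathrm{Sym}$ and $\Omega\in\mathfrak{so}(n)$,*
$$\omega_{2S,2S'}=[S',S]+O(\|\Delta\|),\qquad \omega_{2S,2\Omega}=\tfrac12(S\Delta\Omega+\Omega\Delta S)+O(\|\Delta\|^2).$$

*Proof.* For constant $E$, the field $Y_E$ is induced by the linear field $\dot Q=\begin{pmatrix}0&E^T\\E&0\end{pmatrix}Q$. Hence, for constant $E$ and $F$, the bracket $[\![Y_E,Y_F]\!]$ is induced by $\dot Q=\operatorname{diag}(\Omega_1,\Omega_2)Q$, where
$$\Omega_1=F^TE-E^TF,\qquad\Omega_2=FE^T-EF^T .$$
Its components are $(\Omega_2W-W\Omega_1,\,[\Omega_2,C])$.

Now take $E=K^{-1}(U)$ and $F=K^{-1}(V)$. Differentiating these coefficients adds a term of the form $Y_J$ to the bracket. Set $W=I$, so that $A=C^{-1}$, and write $J=HC$. The vanishing of the $W$-component reads
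$$H+CHC=\Omega_1-\Omega_2 .$$
This equation has a unique solution, and transposing it shows that $H^T=-H$. The $C$-component of the bracket is therefore
$$[\Omega_2,C]+J+J^T=[\omega,C],\qquad \omega=\Omega_2+H.$$
In the coordinate $\Delta$, this field is $[\omega,\Delta]$.

To expand $\omega$, put $C=I+Z$, so that $Z=\Delta/2+O(\|\Delta\|^2)$. Write $E=a+\alpha$ and $F=b+\beta$, with $a,b$ symmetric and $\alpha,\beta$ antisymmetric. Then
$$\Omega_1+\Omega_2=2[b,a]-2[\beta,\alpha],\qquad \Omega_1-\Omega_2=2\{b,\alpha\}-2\{\beta,a\}.$$
In the rest of the proof we drop terms of order $\|Z\|^2$. We have $H=\frac12(\Omega_1-\Omega_2)-\frac14\{Z,\Omega_1-\Omega_2\}$, and so
$$\omega=[b,a]-[\beta,\alpha]-\tfrac12\big\{Z,\{b,\alpha\}-\{\beta,a\}\big\}.$$
Also $K(E)=2E+[Z,E]$. Setting $Z=0$ gives the first formula of the lemma.

For $(U,V)=(2S,2\Omega)$ we get $a=S$, $\alpha=-\frac12[Z,S]$, $\beta=\Omega$ and $b=-\frac12[Z,\Omega]$. Therefore
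$$2\omega=[S,[Z,\Omega]]+[\Omega,[Z,S]]+\{Z,\{S,\Omega\}\}=2(SZ\Omega+\Omega ZS),$$
which is the second formula. ∎

Write $R^0_{U,V}\in\mathfrak p_0$ and $R^1_{U,V}\in\mathfrak p_1$ for the linear and quadratic Taylor terms of $R_{U,V}$ at $\Delta=0$.

**Lemma B.2.** *There are matrices $U_1,U_2,U_3$ such that*

*(i) the fields $R^0_{U_i,U_j}$ generate the Lie algebra $\mathfrak p_0$, and*

*(ii) the fields $R^1_{U_i,U_j}$ generate $\mathfrak p_1$ as a $\mathfrak p_0$-module.*

*Proof.* Each condition says that at least one of a family of determinants, polynomial in $(U_1,U_2,U_3)$, is nonzero. If one triple satisfies it, then almost every triple does. It therefore suffices to satisfy the two conditions separately.

For (i), let $U_1$ be diagonal with distinct entries. Then $S\mapsto[S,U_1]$ maps $\mathrm{Sym}$ onto $\mathfrak{so}(n)$. Every real semisimple Lie algebra is generated by two elements (Kuranishi, 1951). Choose symmetric $U_2,U_3$ that map to two generators, and apply Lemma B.1.

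For (ii), we first show that the maps $\Delta\mapsto S\Delta\Omega+\Omega\Delta S$ span all linear maps $L:\mathrm{Sym}\to\mathfrak{so}(n)$. Extend $L$ to a skew-adjoint operator on $\mathbb R^{n\times n}$ by letting it act as $-L^*$ on $\mathfrak{so}(n)$.

Every operator on matrices is a sum of terms $Z\mapsto PZP'$, with each of $P,P'$ symmetric or antisymmetric. Such a term is self-adjoint if the two types agree, and skew-adjoint otherwise. The extension of $L$ is thus a sum of terms $SZ\Omega$ and $\Omega ZS$. For symmetric $Z$, each has antisymmetric part $\frac12(SZ\Omega+\Omega ZS)$. This proves the claim.

By Lemma B.1, the $SO(n)$-equivariant map $S\otimes\Omega\mapsto R^1_{S,\Omega}$ is therefore onto $\mathfrak p_1$. Write $u\wedge v=uv^T-vu^T$ and take
$$U_1=e_1e_1^T,\qquad U_2=e_1\wedge e_2,\qquad U_3=e_2\wedge e_3.$$
Up to sign, the rotations of $U_1\otimes U_2$ and $U_1\otimes U_3$ include $uu^T\otimes(u\wedge v)$ and $uu^T\otimes(v\wedge w)$ for all orthonormal $u,v,w$. These span $uu^T\otimes\mathfrak{so}(n)$ for each $u$, and hence span $\mathrm{Sym}\otimes\mathfrak{so}(n)$. ∎

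### B.2 Generating all Lax fields

**Lemma B.3.** *A closed Lie algebra $\mathfrak g$ of smooth vector fields on $\mathrm{Sym}$ that contains $\mathfrak p_0$ and $\mathfrak p_1$ contains every Lax field.*

*Proof.* Call a homogeneous polynomial $f$ a *multiplier* if $f\mathfrak p_0\subset\mathfrak g$. Constants and linear forms are multipliers. Polynomials are dense in the smooth functions, so it suffices to show that a product $p=fg$ of multipliers is a multiplier.

Let $k=\deg p$, and consider the finite-dimensional $\mathfrak p_0$-module $N=\mathfrak p_k/(\mathfrak g\cap\mathfrak p_k)$. We first check that $N$ has no nonzero invariant vector. By complete reducibility, such a vector would lift to an $SO(n)$-equivariant field $v\in\mathfrak p_k$. At a diagonal $\Delta$, the matrix $v(\Delta)$ commutes with all diagonal sign matrices of determinant one, so it is diagonal since $n\ge3$. But $[\omega,\Delta]$ has zero diagonal. Thus $v$ vanishes at diagonal matrices, and by equivariance everywhere.

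For $\xi,\eta\in\mathfrak p_0$, the Leibniz rule gives
$$[\![f\xi,g\eta]\!]-[\![f\eta,g\xi]\!]=2p[\![\xi,\eta]\!]+\xi(p)\eta-\eta(p)\xi=[\![\xi,p\eta]\!]-[\![\eta,p\xi]\!].$$
The left side lies in $\mathfrak g$. Writing $\psi(\eta)\in N$ for the class of $p\eta$, we obtain
$$\xi\cdot\psi(\eta)=\eta\cdot\psi(\xi). \tag{3}$$

We deduce that $\psi=0$ by a variant of the proof of Whitehead's lemma. Let $(\xi_a)$ be an orthonormal basis of $\mathfrak p_0$ for an invariant inner product. The Casimir operator $\mathcal C=\sum_a\xi_a^2$ commutes with the action. It is invertible on $N$, because $N$ has no invariant vector. By (3),
$$\mathcal C\psi(\eta)=\sum_a\xi_a\cdot\eta\cdot\psi(\xi_a)=\eta\cdot\sum_a\xi_a\cdot\psi(\xi_a)+\sum_{a,b}m_{ab}\,\xi_b\cdot\psi(\xi_a),$$
where $[\![\xi_a,\eta]\!]=\sum_bm_{ab}\xi_b$. The last sum vanishes, since $m_{ab}$ is antisymmetric in $(a,b)$ and $\xi_b\cdot\psi(\xi_a)$ is symmetric.

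Hence $\psi(\eta)=\eta\cdot w$ for a fixed $w\in N$. Equation (3) now says that $[\![\xi,\eta]\!]\cdot w=0$ for all $\xi,\eta$. Brackets span $\mathfrak p_0$, so $\psi=0$. ∎

### B.3 Changing the reference task

Fix $U_1,U_2,U_3$ as in Lemma B.2, and put
$$\mathcal V=\operatorname{span}(I,\Sigma,U_1,U_2,U_3).$$
Let $\mathfrak d$ be the span of all iterated brackets, of length at least two, of the fields $X_U$ with $U\in\mathcal V$. It is a Lie algebra of analytic fields with zero $W$-component.

For invertible $W\in\mathcal V$, let $\mathfrak g_W$ be the closure of the restriction of $\mathfrak d$ to the fiber over $W$. This is a closed Lie algebra of vector fields on $\mathrm{Pos}$.

**Lemma B.4.** *If the segment from $W$ to $W'$ lies in $\mathcal V\cap\mathrm{GL}_n$, then $T_{W\to W'}$ carries $\mathfrak g_W$ onto $\mathfrak g_{W'}$.*

*Proof.* Let $U=W'-W$ and $V\in\mathfrak d$. Let $v_t$ be the pullback, under $T_{W\to W+tU}$, of the restriction of $V$ to the fiber over $W+tU$. Then $v_t(C)$ is jointly analytic in $(t,C)$, for $t$ in a neighborhood of $[0,1]$. Its $k$-th derivative at $t=0$ is the restriction of $\operatorname{ad}_{X_U}^kV$, which lies in $\mathfrak g_W$.

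Let $\ell$ be a continuous linear functional that annihilates $\mathfrak g_W$. It is bounded by a $C^r$ norm on some compact set. Near any $t_0$, the power series of $v_t$ in $t$ converges in that norm, so $t\mapsto\ell(v_t)$ is analytic. All its derivatives vanish at $0$, and hence $\ell(v_1)=0$.

By the Hahn–Banach theorem, $v_1\in\mathfrak g_W$. Taking closures gives one inclusion, and reversing the segment gives the other. ∎

**Lemma B.5.** *In the coordinate $h$, the algebra $\mathfrak g_\Sigma$ contains every Lax field.*

*Proof.* By Lemma B.4 and the definition of $h$, it suffices to treat $\mathfrak g_I$ in the coordinate $\Delta$.

We first show that $\mathfrak g_I$ is invariant under dilations of $\Delta$. Transport along $W=tI$ is given by
$$C(t)=\Delta/2+(t^2I+\Delta^2/4)^{1/2}.$$
Indeed, along this curve $A=C-\Delta$ commutes with $C$. So $K^{-1}(I)=(A+C)^{-1}$, and $\dot C=2t(A+C)^{-1}$ as required.

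The scaling $(W,C)\mapsto(sW,sC)$ sends $X_U$ to $sX_U$, and so preserves $\mathfrak d$. Transport from $I$ to $sI$, followed by scaling by $1/s$, is the map $\Delta\mapsto\Delta/s$. By Lemma B.4, this map preserves $\mathfrak g_I$ for every $s>0$.

Thus, for $U,V\in\mathcal V$ and $\epsilon>0$, the algebra $\mathfrak g_I$ contains
$$\epsilon^{-1}R_{U,V}(\epsilon\Delta)=R^0_{U,V}(\Delta)+\epsilon R^1_{U,V}(\Delta)+O(\epsilon^2).$$
Letting $\epsilon\to0$ shows that it contains $R^0_{U,V}$. Subtracting this term, dividing by $\epsilon$ and taking the limit again shows that it contains $R^1_{U,V}$. Lemmas B.2 and B.3 finish the proof. ∎

### B.4 From brackets to loops

Since $\dim\mathcal V\le5$, there is a simplex $\mathcal S\subset\mathcal V$ with at most six vertices that is a neighborhood of $\Sigma$ in $\mathcal V$. Choose it inside $\mathrm{GL}_n$ and within distance $\rho$ of $\Sigma$. Its vertices, repeated if necessary, are the tasks $\Sigma_1,\dots,\Sigma_6$.

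Let $\mathcal H$ be the closure of the set of transports around closed polygons in $\mathcal S$ based at $\Sigma$. It is closed under composition.

**Lemma B.6.** *For every isospectral map $\varphi$, we have $h^{-1}\varphi h\in\mathcal H$.*

*Proof.* The function $\operatorname{tr}D^2=\|h\|^2$ is proper on $\mathcal R$, so vector fields that conserve it are complete. Let $\mathfrak h$ be the set of such fields $v$ with $\exp(tv)\in\mathcal H$ for all real $t$.

The set $\mathfrak h$ is closed, because flows depend continuously on their fields. It is a linear space, by (F1) applied to $\exp(\epsilon v)\exp(\epsilon v')$.

Let $V\in\mathfrak d$ be an iterated bracket of length $k$. Each flow of an $X_U$ translates $W$, and translations commute. For small $t$, the group commutator in (F2) therefore restricts to transport around a closed polygon in $\mathcal S$. Applying (F1) with $\epsilon=t^k$ shows that the forward flow of $V$ on $\mathcal R$ lies in $\mathcal H$. Changing the sign of one $U$ gives the backward flow.

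Hence $\mathfrak g_\Sigma\subset\mathfrak h$. By Lemma B.5, $\mathcal H$ contains the flows of all Lax fields in the coordinate $h$. An isospectral map is a limit of compositions of such flows, obtained by freezing $\omega(t,\cdot)$ on short time intervals. ∎

### B.5 From loops to training

**Lemma B.7.** *Let $\mathcal L\subset\mathrm{GL}_n\times\mathrm{Pos}$ be compact. For all states $z=(W,C)$ near $\mathcal L$ and all tasks $\Sigma'$ with $\|\Sigma'-W\|$ small enough, gradient flow from $z$ converges to a state $(\Sigma',\pi_{\Sigma'}(z))$. The convergence holds in every $C^r$ norm with respect to $z$. Moreover, for each $U$ and in every $C^r$ norm,*
$$\big(W+\epsilon U,\ \pi_{W+\epsilon U}(z)\big)=z+\epsilon X_U(z)+O(\epsilon^2). \tag{4}$$

*Proof.* The fields $Y_E$ are rational, so they extend holomorphically to a complex neighborhood of $\mathcal L$. Shrink this neighborhood so that, for constants $\kappa,b>0$ and all complex $E$,
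$$\operatorname{Re}\langle E,K(E)\rangle\ge\kappa\|E\|^2,\qquad\|Y_E\|\le b\|E\|.$$

The error $E=\Sigma'-W$ obeys $\dot E=-K(E)$. While the solution stays in the neighborhood, $\|E(t)\|\le e^{-\kappa t}\|E(0)\|$, and the path has length at most $b\|E(0)\|/\kappa$. If $z$ lies in a smaller complex neighborhood and $E(0)$ is small, the solution therefore never leaves, and it converges uniformly. The limit is holomorphic in $(z,\Sigma')$.

Along the path, $K$ and $W$ change by $O(\|E(0)\|)$. Integrating $\dot E=-K(E)$ gives
$$\int_0^\infty E\,dt=K^{-1}(E(0))+O(\|E(0)\|^2),$$
with $K$ evaluated at $z$. Integrating $\dot C=EW^T+WE^T$ then gives (4), uniformly on a complex neighborhood. Cauchy's estimates give the statements about derivatives. ∎

**Proof of Theorem 4.3.** By Lemma B.6, transport around some closed polygon in $\mathcal S$ approximates $h^{-1}\varphi h$ on $\mathcal K$. Divide each edge into $m$ equal steps, and train to convergence on the division points in order. By (4) and (F1), the resulting map tends to the transport as $m\to\infty$. This proves (a).

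For (b), we prove a stronger statement that is needed in Appendix C. Put $\pi=\pi_\Sigma$, and let $\mathcal N$ be a compact neighborhood of $\mathcal K$ in $\mathrm{GL}_n\times\mathrm{Pos}$ on which Lemma B.7 defines $\pi$. We claim that

> (∗) cycle maps of the six tasks approximate $z\mapsto\big(\Sigma,\ h^{-1}\varphi h(\pi(z))\big)$ in $C^r(\mathcal N)$.

First train on $\Sigma$, and then on the sequence given by (a) for the compact set $\pi(\mathcal N)$. By Lemma B.7, each of these finitely many stages can be stopped at a finite time with arbitrarily small $C^r$ error.

Each task used has the form $\Sigma'=\sum_iw_i\Sigma_i$, with $w_i\ge0$ and $\sum_iw_i=1$. Its gradient field is
$$Y_{\Sigma'-W}=\sum_iw_iY_{\Sigma_i-W}.$$
By (F1), its flow over a finite time is approximated by cycling through the $\Sigma_i$ with short durations proportional to the $w_i$. This proves (∗). Part (b) follows because $\pi(\Sigma,C)=C$. ∎

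**Proof of Corollary 4.4.** Put $M=h(\mathcal R_D)$. A diffeomorphism of $M$ isotopic to the identity is the time-one map of a smooth field $v_t$. At each $\Delta\in M$, the map $\Omega\mapsto[\Omega,\Delta]$ is onto the tangent space. The solution $\omega(t,\Delta)$ of $[\omega,\Delta]=v_t(\Delta)$ with least norm is therefore smooth. Extend it smoothly to $\mathrm{Sym}$, and apply Theorem 4.3 with $\mathcal K=\mathcal R_D$. ∎

## Appendix C: Regular and Chaotic Learning

### C.1 Proof of Theorem 5.2(a)

This argument does not use the reduction to square networks. By Lemma 4.1 of Dominé et al. (2025), a λ-balanced state trained on $\Sigma'$ obeys
$$\dot G=FG+GF-G^2,\qquad F=\begin{pmatrix}-\frac\lambda2I&\Sigma'^T\\ \Sigma'&\frac\lambda2I\end{pmatrix}.$$
Equivalently,
$$\frac d{dt}\begin{pmatrix}G\\I\end{pmatrix}=\begin{pmatrix}F&0\\I&-F\end{pmatrix}\begin{pmatrix}G\\I\end{pmatrix}-\begin{pmatrix}G\\I\end{pmatrix}(G-F).$$
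The column space of $\binom GI$ is thus moved by a linear flow.

Let $p(G)$ be the exterior product of these columns. Its coordinates are polynomials in $G$. They include the entries of $G$ up to sign, and a coordinate $\ell$ equal to one. For a fixed curriculum and fixed $\lambda$, there is an invertible linear map $L$ such that
$$p(\Psi^kG)=\frac{L^kp(G)}{\ell(L^kp(G))}.$$

Let $G(\theta)$ be an arc of λ-balanced states with bounded orbits, and put $p(\theta)=p(G(\theta))$. For each $\theta$, boundedness means that $|\ell(L^kp)|$ is at least a constant multiple of $\|L^kp\|$. Differentiating gives
$$\|\partial_\theta\Psi^k(G(\theta))\|\le c(\theta)\,\frac{\|L^kp'(\theta)\|}{\|L^kp(\theta)\|}. \tag{5}$$

By the Jordan form, the rate $\chi(v)=\lim_kk^{-1}\log\|L^kv\|$ exists and takes finitely many values, with $\chi(0)=-\infty$. Its sublevel sets are linear subspaces.

Choose $\theta_0$ to maximize $\chi(p(\theta))$. The whole curve $p(\theta)$ lies in the subspace $\{\chi\le\chi(p(\theta_0))\}$, and hence so does $p'(\theta_0)$. At $\theta_0$, the right side of (5) therefore grows more slowly than $\gamma^k$ for every $\gamma>1$. The arc does not satisfy Definition 5.1. ∎

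### C.2 A stable model of chaos

We use the following theorem (Plykin, 1974; Katok & Hasselblatt, 1995, §17.2). There are a smooth orientation-preserving diffeomorphism $f$ of $\mathbb R^2$ and a nonempty compact set $B_0$, with $f(B_0)\subset\operatorname{int}B_0$, such that the attractor $\bigcap_{k\ge0}f^k(B_0)$ is uniformly hyperbolic with one-dimensional unstable bundle.

**Lemma C.1.** *Let $M$ be a flag manifold of $SO(n)$ of dimension $d\ge2$, let $\nu$ be a Borel probability measure on $M$, and let $\delta>0$. There are a diffeomorphism $g$ of $M$ isotopic to the identity, a compact set $B\subset M$, and a continuous quadratic form $q$ on the tangent spaces over $B$, such that:*

1. *$g(B)\subset\operatorname{int}B$ and $\nu(\operatorname{int}B)\ge1-\delta$;*
2. *$q$ takes a positive value in each tangent space over $B$;*
3. *$q(dg\,v)>2q(v)$ for all nonzero tangent vectors $v$ over $B$.*

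*Proof.* Start with the map $(x,y)\mapsto(f(x),y/2)$ on $\mathbb R^2\times\mathbb R^{d-2}$. On its attractor, split tangent vectors as $v=v^u+v^s$ into unstable and stable parts. Let $g$ be an iterate for which $|dg\,v^u|\ge2|v^u|$ and $|dg\,v^s|\le|v^s|$. The form $q(v)=|v^u|^2-|v^s|^2$ satisfies
$$q(dg\,v)-2q(v)\ge2|v^u|^2+|v^s|^2 .$$

Extend $q$ continuously. Properties 2 and 3 persist near the attractor. They therefore hold on a high forward image $B$ of $B_0\times[-1,1]^{d-2}$, and this set satisfies $g(B)\subset\operatorname{int}B$.

By the disc theorem (Hirsch, 1976, Ch. 8, Theorem 3.1), any two orientation-preserving embeddings of a closed ball in $\mathbb R^d$ differ by a compactly supported ambient isotopy. So, on a ball containing $B$, the map $g$ agrees with a diffeomorphism that is isotopic to the identity with compact support. Transfer this diffeomorphism to $M$ through a chart.

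It remains to make $B$ large, which we do by conjugating $(g,B,q)$. Take a Morse function on $M$ whose only local minimum lies in $\operatorname{int}B$. Its basin under gradient descent has full volume. Running the descent backward for a long time gives a diffeomorphism $\sigma$ such that $\sigma(\operatorname{int}B)$ has normalized invariant volume at least $1-\delta$.

This volume is the average of $\nu(R\sigma(\operatorname{int}B))$ over $R\in SO(n)$. Choose $R$ for which the value is at least the average, and conjugate by $R\sigma$. ∎

### C.3 Proof of Theorem 5.2(b)

**The target map.** Identify $\mathcal R$ with $\mathrm{Sym}$ through $h$. The non-scalar matrices split into finitely many strata, according to the ordered multiplicities of their eigenvalues. Each stratum is an embedded submanifold $\Lambda\times M$, where $\Lambda$ records the eigenvalues and the flag manifold $M$ records the eigenspaces. Here $\dim M\ge n-1\ge2$.

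In each stratum of positive measure, choose a compact set $\Lambda_0\subset\Lambda$ such that $\Lambda_0\times M$ carries a fraction at least $1-\delta/2$ of its mass. Apply Lemma C.1, with $\delta/2$, to the normalized marginal on $M$ of $\mu|_{\Lambda_0\times M}$. The sets $\Lambda_0\times\operatorname{int}B$ then have total measure at least $1-\delta$.

As in the proof of Corollary 4.4, each $g$ is generated by a smooth function $\omega(t,x)$ on $[0,1]\times M$. Regard it as a function on the stratum that does not depend on the eigenvalues. The compact sets $\Lambda_0\times M$ of different strata are disjoint, so one smooth function on $[0,1]\times\mathrm{Sym}$ agrees with all these functions there. The resulting isospectral map $\varphi$ equals $\mathrm{id}\times g$ on each $\Lambda_0\times M$. Let $\mathcal K$ be the union of these sets.

**The curriculum.** Since $\pi(\Sigma,C)=C$, the functions
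$$e=W-\Sigma,\qquad\Delta=h(\pi(W,C))$$
are coordinates on a neighborhood of $\mathcal K$ in $\mathrm{GL}_n\times\mathrm{Pos}$. The spectrum of $\Delta$ is the imbalance spectrum, so every cycle map preserves it exactly.

Fix a small $\eta>0$, and choose $\Psi$ by (∗) with $r=1$. For each spectrum in $\Lambda_0$, it induces a map of $\{\|e\|\le\eta\}\times M$. This map can be made arbitrarily $C^1$-close, uniformly over $\Lambda_0$, to
$$\Psi_0(e,x)=(0,g(x)).$$

The map $\Psi_0$ sends the compact set $\tilde B=\{\|e\|\le\eta\}\times B$ into its interior. For tangent vectors $(u,v)$ over $\tilde B$, put $\tilde q(u,v)=q(v)-\|u\|^2$. Then
$$\tilde q\big(d\Psi_0(u,v)\big)-2\tilde q(u,v)=q(dg\,v)-2q(v)+2\|u\|^2>0$$
for all $(u,v)\ne0$. By compactness, both the inclusion and this strict inequality hold for $\Psi$ once the approximation is close enough. We fix one such curriculum for all the strata.

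**Growth for all time.** Take a state in $\Lambda_0\times\operatorname{int}B$, with $e=0$. By property 2, it lies on a short arc in $\operatorname{int}B$, of fixed spectrum, whose tangent vectors $w$ satisfy $\tilde q(w)\ge c_0>0$. The orbits of this arc stay in $\tilde B$, and induction gives
$$\tilde q(d\Psi^k w)\ge2^kc_0 .$$
On the compact set $\tilde B$, the form $\tilde q$ is at most a constant times the squared norm of the corresponding variation of $G$. Hence Definition 5.1 holds with $\gamma=\sqrt2$. ∎
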